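# The choice of convex surrogate in classification

Claude

*Autonomous unpublished manuscript*

## Abstract

Which convex proper loss yields the best classifier when minimised over a restricted class? Reid and Williamson conjectured that none is best, and suggested that their *minimal loss* might nonetheless be optimal in a minimax sense. We confirm both, in three steps. First, we show that the error of a linear model, as a function of the loss used to fit it, can approximate any continuous function into $[0,1]$. Second, we show that every oracle inequality enjoyed by a convex proper composite loss over convex classes is enjoyed by the minimal loss with the same link. Third, we determine exactly how far each other loss can fall short of the minimal one. For logistic regression with equal costs, the factor is two.

## 1 Introduction

Consider a lender who fits a linear model to decide which applicants will repay. Minimising the number of mistakes is intractable, so the lender minimises a convex *surrogate*, such as the logistic or exponential loss. If the model is well specified, all proper surrogates with the correct link have the same population minimiser. Otherwise the minimisers may differ, and one would like to know which surrogate to use.

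Reid and Williamson (2010) formalised this question and conjectured that no convex proper loss is best on all problems. They also identified the convex proper loss closest to the 0-1 loss, and suggested, without a formal statement, that it might be minimax in some sense. Our contributions **C1**–**C3** address both issues.

- **C1:** We prove the conjecture in a strong form. On linear models, a compact family of surrogates can approximately realise *any* continuous profile of error rates (Proposition 1, Corollary 2).
- **C2:** We show that the minimal loss has the best *guarantee* on every distribution, over convex classes and over linear models (Propositions 3, 4). This fails for arbitrary classes (Proposition 5).
- **C3:** We find the exact price of every other surrogate, and characterise the admissible ones (Proposition 6, Corollary 7). We also compute the best guarantee against a single comparator, which tuning the surrogate cannot improve (Proposition 8).

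## 2 Background and notation

### 2.1 Classification with a surrogate

Let $D$ be a distribution on $\mathcal X\times\{0,1\}$, and $\eta(x)=\mathbb P(Y=1\mid X=x)$. We call $D$ *atomless* if its marginal on $\mathcal X$ is. Fix a cost $c\in(0,1)$.

Scores lie in a set $V$, which is either $\mathbb R$ or a compact interval with $0$ in its interior. A *hypothesis* is a measurable, essentially bounded $h:\mathcal X\to V$. It predicts by its sign, with ties counted against it. We write

$$\operatorname{err}(h)=\mathbb P\big((2Y-1)h(X)\le0\big),\qquad \operatorname{reg}(h)=\mathbb E\big[|\eta-c|\,\mathbf 1\{(\eta-c)h\le0\}\big].$$

The regret is the excess risk when false positives cost $c$ and false negatives cost $1-c$.

A *link* is a continuous $q:V\to[0,1]$ with $q(0)=c$, which maps the interior of $V$ onto $(0,1)$ with continuous positive derivative. The *identity link* is $q(v)=c+v$ on $[-c,1-c]$. For $c=\frac12$, the *logit link* is $q(v)=1/(1+e^{-v})$ on $\mathbb R$. The Bayes score is $v_\eta=q^{-1}(\eta)$, possibly infinite. The link is fixed unless stated otherwise.

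A *surrogate* is a pair of continuous convex functions $\ell_0,\ell_1:V\to[0,\infty]$ satisfying

$$\ell_y'(v)=\rho(v)\,(q(v)-y) \tag{1}$$

on the interior of $V$, for a continuous *weight* $\rho>0$. Every non-trivial convex proper composite loss satisfies (1) (Lemma 12). We rescale so that $\rho(0)=1$, and identify surrogates with the same weight.

Let $L(\eta,v)=\eta\ell_1(v)+(1-\eta)\ell_0(v)$ and $R_\ell(h)=\mathbb E\,L(\eta,h)$. Minimisers of $R_\ell$ are understood to have finite risk. The *slope*

$$s_\ell(\eta,v)=-\partial_vL(\eta,v)=\rho(v)\,(\eta-q(v))$$

is non-increasing in $v$, has the sign of $v_\eta-v$, and equals $\eta-c$ at $v=0$.

### 2.2 The minimal loss

Convexity says that $\rho q$ is non-decreasing and $\rho(1-q)$ is non-increasing. Hence

$$\rho(v)\ \ge\ \rho_{\min}(v):=\min\Big\{\frac c{q(v)},\frac{1-c}{1-q(v)}\Big\},$$

and $\rho/\rho_{\min}$ does not decrease as $v$ moves away from $0$. If the link admits any surrogate, then $\rho_{\min}$ is the weight of one. This is the *minimal loss* $\ell^{\min}$, whose slope we write $s_{\min}$. Define

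$$\kappa(\ell)=\sup_v\ \rho(v)/\rho_{\min}(v)\in[1,\infty].$$

For the logit link, $2\ell^{\min}_1(v)$ equals $1-v$ for $v\le0$ and $e^{-v}$ for $v\ge0$. This is the loss behind MadaBoost (Domingo and Watanabe, 2000).

| Link | Loss | $\rho$ | $\kappa$ |
|---|---|---|---|
| Either | Minimal | $1/(2\max\{q,1-q\})$ | $1$ |
| Identity | Square | $1$ | $2$ |
| Identity | Log | $1/(4q(1-q))$ | $\infty$ |
| Logit | Logistic | $1$ | $2$ |
| Logit | Exponential | $1/(2\sqrt{q(1-q)})$ | $\infty$ |

*Table 1: Common surrogates, for $c=\frac12$.*

### 2.3 Existing work on the choice of surrogate

Buja et al. (2005) tailored the weight to the cost, and Nock and Nielsen (2009) tuned the surrogate to the data. The convexity condition and the minimal loss are due to Reid and Williamson (2010).

Regret bounds (Bartlett et al., 2006; Awasthi et al., 2022) control classification regret by surrogate regret. Different losses are then measured in different units, so these bounds do not by themselves rank the losses.

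## 3 No surrogate is best on all problems

We first compare surrogates by the errors of their minimisers.

### 3.1 Every error profile occurs

Let $\mathcal H_d$ be the class of linear functions that map $V^d$ into $V$. For $V=\mathbb R$, this is the unconstrained linear model. We give the surrogates the topology of locally uniform convergence of their weights on the interior of $V$.

**Proposition 1.** *Let $K$ be a compact set of surrogates, $F:K\to[0,1]$ a continuous function, and $\varepsilon>0$. There are a dimension $d$ and a finitely supported $D$ on $V^d\times\{0,1\}$ such that every $\ell\in K$ has a minimiser over $\mathcal H_d$, and every such minimiser $h$ satisfies*
$$|\operatorname{err}(h)-F(\ell)|\le\varepsilon.$$

Two choices of $K$ are instructive. First, $K$ may be any finite set. So every loss on a finite list can fail while another succeeds, and the average of two nearly perfect losses can be nearly always wrong.

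Second, for compact $V$ the set of *all* surrogates is compact, by the convexity condition and the Arzelà–Ascoli theorem. So any chosen loss can be nearly perfect while everything outside a small neighbourhood of it fails.

### 3.2 The conjecture of Reid and Williamson

Take the identity link and $c=\frac12$. The *penalty* $S(\ell)$ is the infimum of the errors of the minimisers of $R_\ell$ over a given class. Conjecture 32 of Reid and Williamson (2010, arXiv version) asserts that for every $\ell$ there are a surrogate $\ell'$, a class and a distribution with $S(\ell')<S(\ell)$. In fact *every* other surrogate will do, on one fixed class, for any link.

**Corollary 2.** *For any surrogates $\ell\ne\ell'$ and any $\varepsilon>0$, there is a distribution for which, over $\mathcal H_2$, both have minimisers, all minimisers of $R_{\ell'}$ have error at most $\varepsilon$, and all minimisers of $R_\ell$ have error at least $1-\varepsilon$.*

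Consequently, the worst-case penalty $\sup_D\,[S(\ell)-\inf_{\ell'}S(\ell')]$ over $\mathcal H_2$ equals $1$ for every $\ell$. This minimax criterion cannot single out a loss.

### 3.3 Relation to existing work

Reid and Williamson (2010) exhibited one incomparable pair of losses. Long and Servedio (2010) and Diakonikolas et al. (2020) proved lower bounds for convex margin losses under label noise. Proposition 1 prescribes the failures and the successes of a whole family on a single distribution.

## 4 One surrogate has the best guarantee on all problems

We now compare surrogates by what they can promise.

### 4.1 Guarantees

Suppose we know that our model contains a non-empty set $\mathcal G$ of hypotheses. The *guarantee* of $\ell$ is

$$\Gamma(\ell;D,\mathcal G)=\sup\big\{\operatorname{reg}(h): h\text{ minimises }R_\ell\text{ over some convex class }\mathcal H\supseteq\mathcal G\big\}.$$

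Convex classes are the natural setting, since there a convex loss yields a convex problem.

The guarantee is the tightest possible oracle inequality. Indeed, a bound

$$\operatorname{reg}(h)\le\inf_{g\in\mathcal H}B(D,g) \tag{2}$$

holds for all convex $\mathcal H$ and all minimisers $h$ exactly when $B(D,g)\ge\Gamma(\ell;D,\{g\})$ for all $g$. Here $B$ may depend on the margins of $g$, on its risk under any loss, or on the noise in $D$.

### 4.2 The minimal loss dominates

**Proposition 3.** *For every surrogate $\ell$, distribution $D$ and set $\mathcal G$,*
$$\Gamma(\ell^{\min};D,\mathcal G)\le\Gamma(\ell;D,\mathcal G).$$

Thus any inequality (2) that is valid for some surrogate is valid for the minimal loss. The proof adds one hypothesis to a convex class, and thereby makes $\ell$ repeat the mistakes that $\ell^{\min}$ made on the original class.

### 4.3 Special case: linear models

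One might suspect that the worst convex classes are contrived. For linear models, however, a single extra feature does as much harm.

**Proposition 4.** *Let $V=\mathbb R$, let $D$ be atomless, and let $\mathcal G$ be a finite-dimensional linear space. For every surrogate, $\Gamma$ is unchanged if $\mathcal H$ ranges only over linear spaces containing $\mathcal G$ of dimension at most $\dim\mathcal G+1$.*

### 4.4 The role of convexity

Let $\Gamma^{\rm all}$ be the guarantee when $\mathcal H$ ranges over all classes containing $\mathcal G$. Then the dominance disappears.

**Proposition 5.** *For every $\ell\ne\ell^{\min}$, the difference $\Gamma^{\rm all}(\ell;D,\{g\})-\Gamma^{\rm all}(\ell^{\min};D,\{g\})$ takes both signs as $D$ and $g$ vary.*

### 4.5 Relation to existing work

The closest result is that of Ben-David et al. (2012). They showed that the hinge loss is optimal, up to a constant factor, for bounding the error of a linear predictor by the best margin error. That comparison concerns one form of bound, in the worst case over distributions. Proposition 3 loses no constant, holds for each distribution, and covers every bound (2). It does not include the hinge loss, which has no link.

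Kitagawa et al. (2021) singled out hinge losses by consistency under constraints on the prediction set. The robustness of the MadaBoost loss has been exploited before, notably by Kalai and Kanade (2009). We are not aware of an earlier proof of its optimality.

## 5 Quantifying the guarantees

It remains to ask how much the choice matters, and what the best guarantee is.

### 5.1 The price of a surrogate

**Proposition 6.** *Let $\ell$ be a surrogate.*

*(a) If $\kappa(\ell)<\infty$, $D$ is atomless and $\mathcal G$ has finite-dimensional span, then*
$$\Gamma(\ell;D,\mathcal G)\le\kappa(\ell)\,\Gamma(\ell^{\min};D,\mathcal G).$$

*(b) If $0<k<\kappa(\ell)$, then $\Gamma(\ell;D,\mathcal G)>k\,\Gamma(\ell^{\min};D,\mathcal G)$ for some atomless $D$ and singleton $\mathcal G$. When $V=\mathbb R$, one may instead take $\mathcal G$ to be a one-dimensional linear space.*

By Table 1, on such problems the guarantee of logistic regression is within a factor two of the best, and two cannot be improved. No finite factor holds for the exponential loss. Part (b) also shows that only $\ell^{\min}$ has the property in Proposition 3.

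Now let the link vary, with $V$ and $c$ fixed. Call $\ell$ *admissible* if no surrogate has a guarantee at least as good for all $(D,\mathcal G)$ and better for some.

**Corollary 7.** *A surrogate is admissible if and only if $\ell_1$ is affine on $v\le0$ and $\ell_0$ is affine on $v\ge0$.*

### 5.2 A least favourable class

Given a comparator $g$, define

$$J(x,v)=s_{\min}(\eta(x),v)\,(v-g(x)),\qquad J^+(x)=\sup_vJ(x,v),$$
$$\pi(x)=J^+(x)-\sup_{v:\,(\eta(x)-c)v\le0}J(x,v).$$

One may read $\mathbb EJ^+$ as an adversary's budget, and $\pi(x)$ as the price of a wrong decision at $x$.

**Proposition 8.** *Let $D$ be atomless, and let $g$ take values in a compact subset of the interior of $V$. Then*
$$\Gamma(\ell^{\min};D,\{g\})=\inf_{\lambda\ge0}\Big\{\lambda\,\mathbb EJ^++\mathbb E\big(|\eta-c|-\lambda\pi\big)_+\Big\}. \tag{3}$$
*For every $\varepsilon>0$, there is a line segment of hypotheses containing $g$ on which all surrogates have the same unique minimiser, with regret within $\varepsilon$ of (3).*

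Thus, even choosing the surrogate with full knowledge of $D$ and the class cannot improve on the minimal loss in the worst case.

To illustrate, take the logit link, and suppose $(2Y-1)g(X)=\gamma>0$ almost surely. Then $J^+=e^{-\gamma-1}/2$ and $\pi=J^++\gamma/2$. The best error rate that any surrogate can guarantee is therefore exactly $1/(1+\gamma e^{\gamma+1})$.

### 5.3 Relation to existing work

The proof of Proposition 6(a) converts weights into sampling probabilities, as do Zadrozny et al. (2003). Equation (3) comes from a Neyman–Pearson argument, in which a Lagrangian is optimised pointwise by an instance-dependent threshold on $\eta$. Menon and Williamson (2017) use this technique to trade off two cost-sensitive risks. Here the second quantity is the optimality condition of the surrogate.

## 6 Conclusion and future work

No convex proper loss gives the best classifier on every problem, but for each link exactly one gives the best guarantee on every problem. The price of any other is the largest ratio of its weight to the minimal weight.

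Our results concern exact minimisers of the risk. It would be useful to weigh these guarantees against estimation error, to extend the least favourable class to several comparators, and to treat multiclass losses.

## Appendix A: Proofs of the main results

"By symmetry" refers to exchanging the labels and negating the scores. We use two facts repeatedly. First, convexity and non-negativity give

$$v\,s_\ell(\eta,v)\le L(\eta,0)-L(\eta,v)\le C_\ell:=\max\{\ell_0(0),\ell_1(0)\}. \tag{4}$$

Second, if $V=\mathbb R$ and $h$ is a hypothesis, then since $q$ is strictly increasing there is $\delta>0$ with

$$|s_{\min}(\eta,h)|\ge\delta\quad\text{wherever }|v_\eta|\ge\|h\|_\infty+1. \tag{5}$$

### Proof of Proposition 1

*Step 1: approximation.* The maps $\ell\mapsto\rho(v)$ are continuous and separate the points of $K$. By the Stone–Weierstrass theorem, $F$ is within $\varepsilon/4$ of a polynomial in finitely many values $z_i=\rho(v_i)$. Put $v_0=0$, so that $z_0=1$. Lemma 11 gives an affine $\Lambda$ and a strictly convex quadratic

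$$Q_z(\theta)=\sum_jz_{i_j}r_j(\theta)^2,\qquad\theta\in\mathbb R^m,$$

whose minimiser satisfies $|\Lambda(\theta(z))-F(\ell)|\le\varepsilon/2$ for all $\ell\in K$.

*Step 2: the distribution.* Introduce one more parameter $\omega$. For affine $r$, let $\bar r(\omega,\theta)$ be the linear form obtained by multiplying the constant term by $\omega$. Fix an interior point $u\ne0$ of $V$, an integer $N\ge4/\varepsilon$, and a small $t>0$. Use the following instances.

| Instance | Unnormalised mass | $\eta$ | Score |
|---|---|---|---|
| Anchor | $1$ | $q(u)$ | $\omega u$ |
| Term $j$ | $t^2/q'(v_{i_j})$ | $q(v_{i_j})$ | $\omega v_{i_j}+t\,\bar r_j(\omega,\theta)$ |
| Output $n=1,\dots,N$ | $1/(tN)$ | $0$ | $t^6\big(\bar\Lambda(\omega,\theta)-\omega n/N\big)$ |

Choose $\gamma\in(0,1)$ so that $u/\gamma$ and all $v_i/\gamma$ are interior to $V$. Each score is a linear form in $w=(\gamma\omega,\sqrt t\,\theta)$, and its coefficients are the features of the instance. For small $t$ these lie in $V^d$, where $d=m+1$.

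Write $\omega=1+t^2\xi$. As $t\to0$, we have $w\to(\gamma,0)$ uniformly on bounded sets of $(\xi,\theta)$. The point $(\gamma,0)$ is interior to the parameter set of $\mathcal H_d$, so any such bounded set is eventually feasible.

*Step 3: the minimisers.* Since $K$ is compact, its weights are locally equicontinuous. So at a fixed interior $v$, uniformly over $K$,

$$L(q(v),v+e)-L(q(v),v)=\tfrac12\rho(v)q'(v)e^2+o(e^2).$$

The output instances change the unnormalised risk by only $O(t^5)$. Hence, after subtracting a constant and multiplying by $2t^{-4}$, that risk converges to

$$\rho(u)q'(u)u^2\xi^2+Q_z(\theta),$$

uniformly over $K$ and bounded $(\xi,\theta)$.

These limits are uniformly strongly convex, and their minimisers $(0,\theta(z))$ are bounded. We apply the usual argument for convex objectives (Hjort and Pollard, 1993). Fix a radius. For small $t$ and every $\ell\in K$, the risk is larger everywhere on the sphere of that radius around $(0,\theta(z))$ than at its centre. By convexity, minimisers exist and all lie inside the sphere. So they converge to $(0,\theta(z))$ uniformly over $K$.

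*Step 4: the error.* Output $n$ is misclassified exactly when $n/N\le\bar\Lambda(\omega,\theta)/\omega$. At a minimiser, the fraction of such $n$ is within $\varepsilon/2+1/N+o(1)$ of $F(\ell)$. The outputs carry a fraction $1-O(t)$ of the mass, so a small $t$ suffices. ∎

### Proof of Corollary 2

Take $K=\{\ell,\ell'\}$, with $F(\ell)=1$ and $F(\ell')=0$. The weights differ at some $v_1$, so $F$ is an affine function of $\rho(v_1)$. Lemma 11 then has $m=1$, and the construction above has $d=2$. ∎

### Proof of Proposition 3

Let $h$ minimise $R_{\ell^{\min}}$ over a convex $\mathcal H\supseteq\mathcal G$, and put $\sigma=s_{\min}(\eta,h)$. By Lemma 9(a), $\mathbb E[\sigma(h-g)]\ge0$ for all $g\in\mathcal H$.

We define $\tilde h$ pointwise. If $h=v_\eta$, let $\tilde h=h$. Otherwise, $\rho\ge\rho_{\min}$ shows that $s_\ell(\eta,h)$ has the sign of $\sigma$ and at least its magnitude. (At an endpoint of $V$, read the slope as a limit.) Move from $h$ towards $v_\eta$, and let $\tilde h$ be the first point where $s_\ell(\eta,\cdot)=\sigma$.

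- If $v_\eta$ is interior, this point exists, because the slope vanishes at $v_\eta$.
- If $v_\eta$ is infinite, it exists by (4).
- If $v_\eta$ is an endpoint and no such point exists, let $\tilde h=v_\eta$. In this case $L(\eta,v)+\sigma v$ decreases all the way to $v_\eta$.

In every case $\tilde h$ minimises $L(\eta,v)+\sigma v$ over $V$, so $\sigma$ supports $\tilde h$ in the sense of Lemma 9. The function $\tilde h$ is Borel in $(\eta,h)$. It is also bounded: for $V=\mathbb R$, (4) and (5) give $|\tilde h|\le\max\{\|h\|_\infty+1,C_\ell/\delta\}$.

We moved in the direction of the sign of $\sigma$, so $\sigma(\tilde h-h)\ge0$. Hence

$$\mathbb E[\sigma(\tilde h-g)]\ge\mathbb E[\sigma(h-g)]\ge0\qquad\text{for all }g\in\mathcal H.$$

By Lemma 9(b), $\operatorname{reg}(\tilde h)\le\Gamma(\ell;D,\mathcal G)$.

Finally, suppose $h$ errs at a point, say with $\eta>c$ and $h\le0$. Then

$$s_\ell(\eta,h)\ \ge\ \sigma\ \ge\ s_{\min}(\eta,0)=\eta-c=s_\ell(\eta,0).$$

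So the move stops at or before $0$, and $\tilde h$ errs too. The case $\eta<c$ follows by symmetry. Thus $\operatorname{reg}(h)\le\operatorname{reg}(\tilde h)$. ∎

### Proof of Proposition 4

Linear spaces are convex, so the restriction cannot increase $\Gamma$. Conversely, let $h$ minimise $R_\ell$ over a convex class containing $\mathcal G$, and put $\sigma=s_\ell(\eta,h)$. As $\mathcal G$ is linear, Lemma 9(a) gives

$$\mathbb E[\sigma g]=0\ \text{ for all }g\in\mathcal G,\qquad\mathbb E[\sigma h]\ge0.$$

If $\mathbb E[\sigma h]=0$, then $h$ minimises $R_\ell$ over $\mathcal G+\operatorname{span}\{h\}$ by Lemma 9(b), and we are done.

Otherwise, fix $\varepsilon>0$. By symmetry, assume $\sigma\ge\delta'>0$ on a set $E$ with $0<\mathbb P(E)\le\varepsilon$. By (4), there is a bounded $f$ with $s_\ell(\eta,f)=\sigma/2$ on $E$. For $M>\|h\|_\infty$, define $\tau\in(0,1]$ on $E$ by

$$\tau\,s_\ell(\eta,-M)+(1-\tau)\,\sigma/2=\sigma.$$

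Then $\tau s_\ell(\eta,-M)\ge\delta'/2$.

For $t\in[0,1]$, consider the lottery that on $E$ picks $-M$, $f$ and $h$ with probabilities $t\tau$, $t(1-\tau)$ and $1-t$, and off $E$ picks $h$. Its mean slope at every instance is $\sigma$.

The expected product of slope and score is affine in $t$, and is positive at $t=0$. By (4), at $t=1$ it is at most $C_\ell-M\delta'\,\mathbb P(E)/2$, which is negative for large $M$. Choose $t$ so that it vanishes.

Lemma 10 now gives a hypothesis $h'$ whose slope is orthogonal to $\mathcal G$ and to $h'$, with $\operatorname{reg}(h')\ge\operatorname{reg}(h)-\varepsilon$. By Lemma 9(b), it minimises $R_\ell$ over $\mathcal G+\operatorname{span}\{h'\}$. ∎

### Proof of Proposition 5

Two-element classes show that $\Gamma^{\rm all}(\ell;D,\{g\})=\sup\{\operatorname{reg}(h):R_\ell(h)\le R_\ell(g)\}$. By symmetry, assume $\rho(v_0)>\rho_{\min}(v_0)$ at an interior $v_0>0$.

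Pick interior $u,w>0$ and an atomless marginal. On a set of mass $\mu$, let $\eta=c$ and $g=u$. Elsewhere, let $\eta=q(w)$ and $g=w$. Put

$$A_\ell(u)=\int_0^u\rho(v)(q(v)-c)\,dv,\qquad B_\ell(w)=\int_0^w\rho(v)(q(w)-q(v))\,dv.$$

The excess surrogate risk of $g$ is $\mu A_\ell(u)$. Regret arises only on the second set. A wrong decision there costs at least $B_\ell(w)$ in excess surrogate risk per unit mass, with equality at score $0$. So for small $\mu$,

$$\Gamma^{\rm all}(\ell;D,\{g\})=\mu\,(q(w)-c)\,A_\ell(u)/B_\ell(w).$$

Both $A_\ell/A_{\ell^{\min}}$ and $B_\ell/B_{\ell^{\min}}$ exceed $1$ at $v_0$, and tend to $1$ at $0$. Taking $u=v_0$ with $w$ small gives one sign. Taking $w=v_0$ with $u$ small gives the other. ∎

### Proof of Proposition 6

*(a)* Write $\kappa=\kappa(\ell)$. Let $h$ minimise $R_\ell$ over a convex class containing $\mathcal G$, and put

$$r=\frac{\rho(h)}{\kappa\,\rho_{\min}(h)}\in[1/\kappa,1].$$

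Let $f$ be $v_\eta$ clipped to $[-M,M]$, for large $M$. Where $f=v_\eta$, put $e=0$; this covers all instances if $V$ is compact. Elsewhere, put $e=s_{\min}(\eta,f)/s_{\min}(\eta,h)>0$. By (4) and (5), $e\to0$ uniformly as $M\to\infty$. Also, $s_{\min}(\eta,f)(f-h)\ge0$ everywhere.

Consider the lottery that picks $h$ with probability $\tau=(r-e)/(1-e)$, and $f$ otherwise. Its mean slope under $\ell^{\min}$ is $r\,s_{\min}(\eta,h)=s_\ell(\eta,h)/\kappa$. So the hypothesis $h'$ from Lemma 10 satisfies, for all $g\in\mathcal G$,

$$\mathbb E[s_{\min}(\eta,h')(h'-g)]=\tfrac1\kappa\,\mathbb E[s_\ell(\eta,h)(h-g)]+\mathbb E[(1-\tau)s_{\min}(\eta,f)(f-h)]\ge0,$$

by Lemma 9(a). Since $\tau\ge1/\kappa-o(1)$, Lemma 9(b) gives

$$\Gamma(\ell^{\min};D,\mathcal G)\ge\operatorname{reg}(h')\ge(1/\kappa-o(1))\operatorname{reg}(h).$$

Let $M\to\infty$.

*(b)* By symmetry, assume $k':=\rho(u)/\rho_{\min}(u)>k$ at an interior $u>0$. Split an atomless space into $\mathcal X_1$, of small mass $\mu$, and its complement $\mathcal X_2$.

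*A singleton.* Pick an interior $u'>u$. Let $g\equiv u$, with $\eta=q(u')$ on $\mathcal X_1$ and $\eta=q(u)$ on $\mathcal X_2$. Let $\beta>0$ be the maximum of $s_{\min}(q(u'),v)(v-u)$, attained at $v_1\in(u,u')$. For every hypothesis $h$,

$$s_{\min}(\eta,h)(h-u)\le\beta\,\mathbf 1_{\mathcal X_1}-u(\eta-c)\mathbf 1\{h\le0\}.$$

Lemma 9(a) thus gives $\Gamma(\ell^{\min};D,\{g\})\le\mu\beta/u$.

Now let $h=v_1$ on $\mathcal X_1$, let $h=0$ on a subset of $\mathcal X_2$ of mass $k'\mu\beta/(u(q(u)-c))$, and let $h=u$ elsewhere. Since $\rho(v_1)\ge k'\rho_{\min}(v_1)$, we have $\mathbb E[s_\ell(\eta,h)(h-g)]\ge0$. By Lemma 9(b), $\Gamma(\ell;D,\{g\})\ge k'\mu\beta/u$.

*A linear space.* Let $V=\mathbb R$ and $\beta=(1-c)/(4k'c)$. On $\mathcal X_1$, let $\eta=0$ and $g=\beta/\mu$. On $\mathcal X_2$, let $\eta=1$ and $g=1$. Take $\mathcal G=\operatorname{span}\{g\}$.

A minimiser for $\ell^{\min}$ has $\mathbb E[s_{\min}(\eta,h)g]=0$. Since $s_{\min}(0,v)\ge-c$ and $s_{\min}(1,v)\ge(1-c)\mathbf 1\{v\le0\}$, its regret is at most $(\beta+\mu)c$.

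For $\ell$, put $a_M=s_\ell(1,M)\in(0,C_\ell/M]$. Let $h=u$ on $\mathcal X_1$, let $h=0$ on a subset of $\mathcal X_2$ of mass $\alpha$, and let $h=M$ elsewhere, where

$$\alpha(1-c)+(1-\mu-\alpha)a_M=\beta k'c.$$

For large $M$ we have $\alpha\in(0,\frac12)$. As $s_\ell(0,u)=-k'c$, the display says that $\mathbb E[s_\ell(\eta,h)g]=0$. Also,

$$\mathbb E[s_\ell(\eta,h)h]=(1-\mu-\alpha)a_MM-\mu k'cu,$$

which is non-negative for small $\mu$. By Lemma 9(b), $\Gamma(\ell;D,\mathcal G)\ge\alpha(1-c)\ge\beta k'c-a_M$. This exceeds $k(\beta+\mu)c$ if we take $M$ large and then $\mu$ small. ∎

### Proof of Corollary 7

The stated condition is equivalent to $\rho=\rho_{\min}$. Any other surrogate is inadmissible, by Propositions 3 and 6(b).

Conversely, by Proposition 3, no surrogate with the same link improves on $\ell^{\min}$. Suppose $\tilde\ell$ has a different link $\tilde q$, and pick an interior $u\ne0$ with $\tilde q(u)\ne q(u)$. Take an atomless $D$ with $\eta\equiv q(u)$, and let $g\equiv u$.

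Then $g$ is the unique global minimiser for $\ell^{\min}$, whose guarantee is therefore $0$. For $v$ strictly between $u$ and $\tilde q^{-1}(\eta)$, we have $s_{\tilde\ell}(\eta,v)(v-u)>0$. So a hypothesis equal to $0$ on a small set of positive mass, and to $v$ elsewhere, satisfies Lemma 9(b). The guarantee of $\tilde\ell$ is thus positive. ∎

### Proof of Proposition 8

The functions $J^+$ and $\pi$ are non-negative. They are bounded, by (4), $|s_{\min}|\le1$, and the boundedness of $J(x,0)$. Put $\beta=\mathbb EJ^+$, and let $W$ be the right side of (3).

*Upper bound.* Let $h$ minimise $R_{\ell^{\min}}$ over a convex class containing $g$, and let $A=\{(\eta-c)h\le0\}$. By Lemma 9(a),

$$0\le\mathbb EJ(X,h(X))\le\beta-\mathbb E[\pi\mathbf 1_A].$$

So for each $\lambda\ge0$, we have $\operatorname{reg}(h)\le\lambda\beta+\mathbb E[(|\eta-c|-\lambda\pi)\mathbf 1_A]$. Hence $\operatorname{reg}(h)\le W$.

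*Lower bound.* If $\beta=0$, then $g=v_\eta$ almost surely, and $\pi>0$ wherever $\eta\ne c$. Letting $\lambda\to\infty$ gives $W=0$, and the degenerate segment $\{g\}$ suffices.

Suppose $\beta>0$ and $\varepsilon<1$. Let $\lambda\ge0$ be the least value with $\mathbb E[\pi\mathbf 1\{|\eta-c|>\lambda\pi\}]\le\beta$. Let $\tau$ equal $1$ where $|\eta-c|>\lambda\pi$, and $0$ where $|\eta-c|<\lambda\pi$. On ties, choose $\tau\in[0,1]$ so that $\mathbb E[\tau\pi]\le\beta$, with equality if $\lambda>0$. Then

$$\mathbb E[\tau|\eta-c|]=\lambda\beta+\mathbb E(|\eta-c|-\lambda\pi)_+\ge W.$$

Applying Lemma 10 to $(1-\varepsilon)\tau$ gives a set $A$ with

$$\mathbb E[|\eta-c|\mathbf 1_A]\ge(1-\varepsilon)W,\qquad\mathbb E[J^+-\pi\mathbf 1_A]\ge\varepsilon\beta>0.$$

Enumerate a dense subset of the interior of $V$, starting with $0$. Let $h(x)$ maximise $J(x,\cdot)$ among the first $n$ points, subject to $(\eta-c)h\le0$ on $A$. By monotone convergence, $\mathbb EJ(X,h(X))>0$ for large $n$.

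Wherever $J(x,h(x))<0$, we modify $h$:

- If $x\notin A$ or $(\eta-c)g\le0$, set $h=g$. This raises $J$ to $0$.
- Otherwise, set $h=0$. This does not lower $J$, since every wrong-sided $v$ has $|s_{\min}(\eta,v)|\ge|\eta-c|$ and $|v-g|\ge|g|$.

The new $h$ still errs on $A$, so $\operatorname{reg}(h)\ge W-\varepsilon$. At each instance, either $J\ge0$ or $h=0$. The ratio $\rho/\rho_{\min}$ is at least $1$, and equals $1$ at $0$. Hence, for *every* surrogate,

$$\mathbb E[s_\ell(\eta,h)(h-g)]=\mathbb E\Big[\frac{\rho(h)}{\rho_{\min}(h)}J(X,h(X))\Big]\ge\mathbb EJ(X,h(X))>0.$$

The slope is bounded, as $h$ stays in a compact subset of the interior of $V$. By Lemma 9(b), $h$ is the unique minimiser of $R_\ell$ on the segment from $h$ to $g$. ∎

## Appendix B: Helper results

A bounded measurable $\sigma$ *supports* $h$ if $h(x)$ minimises $L(\eta(x),v)+\sigma(x)v$ over $V$ for almost every $x$. By convexity, $s_\ell(\eta,h)$ supports $h$ whenever it is bounded.

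**Lemma 9.** *(a) Suppose $V=\mathbb R$ or $\kappa(\ell)<\infty$. If $h$ minimises $R_\ell$ over a convex $\mathcal H$, then $\mathbb E[s_\ell(\eta,h)(h-g)]\ge0$ for all $g\in\mathcal H$.*

*(b) If $\sigma$ supports $h$, then $R_\ell(h)<\infty$, and $R_\ell(f)-R_\ell(h)\ge\mathbb E[\sigma(h-f)]$ for every hypothesis $f$. If also $\mathbb E[\sigma(h-g)]\ge0$ for all $g\in\mathcal G$, then $\operatorname{reg}(h)\le\Gamma(\ell;D,\mathcal G)$.*

*Proof.* (a) If $V$ is compact and $\kappa(\ell)<\infty$, then $\rho$ extends continuously to the endpoints, by monotonicity of $\rho/\rho_{\min}$. In either case the slope is continuous and bounded along the segment from $h$ to $g$. Differentiate the risk at $h$ along this segment.

(b) Integrate $L(\eta,f)+\sigma f\ge L(\eta,h)+\sigma h$. Taking $f=0$ gives finiteness. Under the last condition, $h$ minimises $R_\ell$ over the convex hull of $\mathcal G\cup\{h\}$. ∎

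**Lemma 10** (Dvoretzky, Wald and Wolfowitz, 1951). *Let $D$ be atomless. Let $\tau_1,\dots,\tau_n\ge0$ be measurable functions on $\mathcal X$ that sum to $1$, and let $\varphi_1,\dots,\varphi_N$ be bounded and measurable. There is a measurable partition $A_1,\dots,A_n$ of $\mathcal X$ with $\mathbb E[\mathbf 1_{A_i}\varphi_j]=\mathbb E[\tau_i\varphi_j]$ for all $i,j$.*

We apply this to *lotteries*, which pick $h_i(x)$ with probability $\tau_i(x)$ from finitely many hypotheses with bounded slopes. For a suitable partition, $h'=\sum_i\mathbf 1_{A_i}h_i$ matches the lottery in regret, in $\mathbb E[s_\ell(\eta,h')h']$, and in $\mathbb E[s_\ell(\eta,h')g]$ for all $g$ in a given finite-dimensional space.

**Lemma 11.** *Let $Z\subset(0,\infty)^n$ be compact, $p$ a polynomial, and $\varepsilon>0$. Put $z_0=1$, and let $m$ be the sum of the degrees of the monomials of $p$. There are finitely many affine functions $\Lambda,r_j$ on $\mathbb R^m$ and indices $i_j\in\{0,\dots,n\}$ such that, for all $z\in Z$, the function $\sum_jz_{i_j}r_j(\theta)^2$ is strictly convex, and its minimiser satisfies $|\Lambda(\theta(z))-p(z)|\le\varepsilon$.*

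*Proof.* Consider a monomial $y_1\cdots y_k$, where each $y_j$ is one of the $z_i$. With $\theta_0=1$ and $\delta>0$, take

$$\sum_{j=1}^k\delta^{3j}\Big[\theta_j^2+y_j\big(\delta\theta_j-\theta_{j-1}/\delta\big)^2\Big].$$

This is strictly convex and has the required form. With $y_{k+1}=0$, its stationarity equations are

$$\theta_j-y_j\theta_{j-1}+(\delta^2y_j+\delta y_{j+1})\theta_j-\delta^3y_{j+1}\theta_{j+1}=0,\qquad j=1,\dots,k.$$

At $\delta=0$ this linear system is unit triangular, and gives $\theta_k=y_1\cdots y_k$. Its solution therefore converges to that one as $\delta\to0$, uniformly on $Z$.

Use separate variables for each non-constant monomial, and add the quadratics. Let $\Lambda$ combine their last variables using the coefficients of $p$, plus its constant term. A small $\delta$ gives the claim. ∎

The last fact shows that (1) loses no generality; compare Reid and Williamson (2010).

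**Lemma 12.** *Let $\ell_0,\ell_1$ be convex and finite on the interior of $V$, and proper, meaning that each $v$ minimises $L(q(v),\cdot)$. On that interior, either both are constant, or (1) holds with a continuous $\rho>0$.*

*Proof.* Wherever both derivatives exist, properness gives $q\ell_1'+(1-q)\ell_0'=0$. Taking limits, the same holds everywhere for the left derivatives and for the right derivatives. Derivatives of convex functions can only jump upwards, so neither jumps.

Thus $\rho=\ell_0'-\ell_1'$ is continuous and satisfies (1). If $\rho(v)<0$, then $v$ would be a strict local maximiser of $L(q(v),\cdot)$, so $\rho\ge0$. If $\rho$ vanishes at one point, the monotonicity of $\rho q$ and $\rho(1-q)$ forces it to vanish on both sides. ∎
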